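# The Square Root of Loop-μP: Optimal Residual Scaling in Looped Networks with Correlated Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped network runs a stack of $L$ residual layers $N$ times. Loop-μP (Wang et al., 2026) multiplies each branch by $1/(N\sqrt L)$, the largest stable multiplier when the layers are initialized independently. We determine how much larger it can be when every matrix keeps its Gaussian law but the matrices may have arbitrary entrywise Gaussian correlations. At infinite width, for nonlinear branches ending in a linear projection, the answer is $N^{-1/2}L^{-1/4}$, the square root of the Loop-μP multiplier. Following each layer by a negated copy attains this scale, and beyond it the residual stream blows up for every correlation. If the branch instead ends in ReLU, SiLU or GELU, no correlation improves on Loop-μP.

We also determine how far a stable stack can move the residual stream within one loop. The optimum is of order $\min\{1,\sqrt{L/N}\}$, against $1/N$ under Loop-μP. For linear networks trained with SGD or Adam, the new parameterizations are stable and nontrivial uniformly in $N$ and $L$, and training approaches dynamics that do not depend on $N$. Training also converges in $N$ for pre-norm Transformers of fixed size.

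## 1 Introduction

Looped Transformers gain depth by running one stack of $L$ layers $N$ times (Dehghani et al., 2019). Each branch $F$ updates the residual stream by $x\leftarrow x+cF(x)$, and the multiplier $c$ must shrink as the model grows if the stream is to stay bounded. For untied networks, Depth-μP takes $c\propto L^{-1/2}$ (Yang et al., 2024). Wang et al. (2026) showed that loops cost more than layers, since a shared layer writes similar vectors in every loop. Their parameterization Loop-μP takes $c\propto1/(N\sqrt L)$, and they prove for linear networks that no larger order is stable.

However, such a small multiplier has a side effect. One loop moves the stream by only $O(1/N)$, so all $L$ layers read almost the same input. The proof that this is unavoidable assumes that weights are shared across loops and independent across layers. The first assumption defines the architecture, but the second is a convention. We ask how far the multiplier can be raised without it.

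We solve this problem over all Gaussian correlations between the layers. Anticorrelated layers can cancel the first-order drift of a loop, whose accumulated size is $Nc\sqrt L$. They cannot cancel a second-order term of size $Nc^2\sqrt L$, because that term is a sum of squares. The optimal multiplier is therefore $N^{-1/2}L^{-1/4}$ (Theorems 1 and 2). A determinant argument shows that the growth past this threshold is exponential. These results hold for nonlinear branches and for all $N$ and $L$ jointly.

Furthermore, a stack whose second half retraces its first half needs no loop factor at all while $N=O(\sqrt L)$, and no correlation extends this range. Its hidden states then vary across depth as much as under Depth-μP. Once $N\gg L$, the variation within a loop vanishes for every stable correlation (Theorem 3).

Together with the training results (Theorems 4 and 5), this shows that the loop factor $1/N$ in a stack comes from independence as well as from weight sharing.

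## 2 Related Work

**Residual scaling in looped networks.** The closest work is Wang et al. (2026). We use their model, their notions of stability and nontriviality, and their norm bound for polynomials in circular operators. Their classification assumes independent layers, and our results do not contradict it. DeepLoop (Li et al., 2026) relates the scaling of post-norm models to the alignment between visits to a shared block. Prairie et al. (2026) and Zemtsov et al. (2026) change the linear map that carries the state between loops. We keep that map equal to the identity.

**Correlated initialization.** Marion et al. (2025) study untied networks whose weights are independent or smooth in depth, with experiments on the fractional Brownian cases in between. Benning et al. (2026) analyze the large-depth behavior of untied networks with correlated initial weights. Zhou and Bordelon (2026) correlate hidden units within a layer while preserving Gaussian marginals. These works treat particular families of correlations, whereas we optimize over all correlations between layers. Canceling a network against a negated copy is a familiar device from lazy training (Chizat et al., 2019). Our copies act in sequence, so the cancellation is inexact, and its error sets the exponent.

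**Signatures and order barriers.** Muça Cirone et al. (2023) identify wide shared-weight residual networks with signature kernels, and Lemma 5 is a discrete version of that idea. The sum of squares in Lemma 6(i) is the classical obstruction to raising the order of Euler's method by composing real steps (Hairer et al., 2006, Section II.4). The exponent $1/4$ is also the threshold for the Lévy area of fractional Brownian motion (Coutin and Qian, 2002).

## 3 Loop Scaling with Correlated Layers

### 3.1 Setup

**Model.** The width is $n$, and each branch has a fixed number $k$ of matrices. With $\mathrm{MS}$ denoting subtraction of the coordinate mean, branch $l$ computes
$$z^0=x,\qquad z^i=\mathrm{MS}\big(\phi_i(W^{l,i}z^{i-1})\big),\qquad F_l(x)=z^k .$$
Let $u,v\in\mathbb R^n$ be frozen standard Gaussian vectors, independent of each other and of the weights. On a scalar input $\zeta$, the network computes
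$$x^{1,0}=\zeta u,\qquad x^{r,l}=x^{r,l-1}+cF_l(x^{r,l-1}),\qquad x^{r+1,0}=x^{r,L},\qquad f(\zeta)=v^{\mathsf T}x^{N,L}/n .$$

**Assumption 1.** Each $\phi_i$ is $\Lambda_i$-Lipschitz, and $\mathbb E\,\phi_i'(\sqrt qZ)\ge b_i>0$ for all $q>0$, where $Z\sim\mathcal N(0,1)$. We write $\Lambda=\prod_i\Lambda_i$ and $b=\prod_ib_i$.

The identity satisfies this with $b_i=1$. ReLU, SiLU and GELU satisfy it with $b_i=1/2$, since each is $z/2$ plus an even function.

**Initialization and limits.** Let $G^1,\dots,G^d$ be independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries. A *coupling* is a choice of unit vectors $w_{l,i}\in\mathbb R^d$, which initializes
$$W^{l,i}=\sum_{j=1}^d(w_{l,i})_j\,G^j .$$
Each matrix has the usual law, and the correlation matrix of the $kL$ matrices is arbitrary. The coupling may depend on $N$, $L$ and $c$, but not on $n$. We take $n\to\infty$ first and impose no order on $N$ and $L$.

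If $\phi_k$ is odd, flipping the sign of the last matrix negates a branch. This includes every branch that ends in a linear projection. For such branches and $L=2m$, take independent $F_1,\dots,F_m$ and define three couplings.

- The *paired* stack is $F_1,-F_1,F_2,-F_2,\dots,F_m,-F_m$.
- The *mirrored* stack is $F_1,\dots,F_m,-F_m,\dots,-F_1$.
- The *folded* stack is $m$ copies of $F_1$ followed by $m$ copies of $-F_1$.

These describe initial values only. All $L$ layers are trained separately.

**Training.** A routine consists of a finite horizon $T$, a base learning rate $\eta$, inputs $\xi_t$, losses $\ell_t$ with locally Lipschitz derivatives, and an optimizer. Each matrix is updated by
$$D_t=\frac{n}{cN}\nabla_W\,\ell_t(f_t(\xi_t)),\qquad W_{t+1}=W_t-\frac{\eta}{n\,cNL}\,Q_t(D_0,\dots,D_t).\tag{1}$$
Here $Q_t$ is the entrywise update map of SGD, or of Adam with $\epsilon_{\rm opt}>0$ and $0<\beta_2<1$. For $c=N^{-\alpha_N}L^{-\alpha_L}$, this is the rule of Wang et al. with $\gamma_N=1-\alpha_N$ and $\gamma_L=1-\alpha_L$.

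### 3.2 Desiderata and the optimal multiplier

At initialization and input $\zeta=1$, define
$$M=\max_{r,l}\lim_{n\to\infty}\|x^{r,l}\|_{\rm rms},\qquad \delta=\max_{r,l}\lim_{n\to\infty}\|x^{r,l}-x^{r,0}\|_{\rm rms}.$$
These limits exist and are deterministic by Lemma 1. Constants below may depend on the activations.

**Desideratum 1 (Stable initialization).** $M$ should be bounded uniformly in $N$ and $L$.

To see the exponents, take one linear matrix per branch, with coupling vectors $w_l$. The final state expands in the asymptotically orthonormal vectors $u$, $G^iu$, $G^iG^ju,\dots$. Its coefficients of degrees one and two satisfy
$$S_1=Nc\sum_lw_l,\qquad S_2+S_2^{\mathsf T}=S_1S_1^{\mathsf T}-Nc^2\sum_lw_lw_l^{\mathsf T}.$$
Independent layers give $\|S_1\|=Nc\sqrt L$, which forces Loop-μP. A coupling can make $S_1$ vanish. But $\sum_lw_lw_l^{\mathsf T}$ has trace $L$ and rank at most $L$, so its Frobenius norm is at least $\sqrt L$.

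**Theorem 1 (Lower bounds).** *The following hold for every coupling and all $N,L\ge1$ and $c>0$.*

*(i) We have*
$$M^2\ge b^2Nc^2\sqrt L\qquad\text{and}\qquad M\ge\frac{\sqrt3}{2}\Big(1+\frac{b^2c^2}{4\sqrt L}\Big)^{NL/8}.$$

*(ii) If $\phi_k$ is ReLU, SiLU or GELU, then $M\le M_0$ implies $c\le C(M_0)/(N\sqrt L)$.*

**Theorem 2 (Matching constructions).** *For each $a>0$, $M$ is bounded by a constant depending only on $a$ in each of the following cases.*

*(i) The layers are independent and $c\le a/(N\sqrt L)$.*

*(ii) The stack is paired and $c\le aN^{-1/2}L^{-1/4}$.*

*(iii) The stack is mirrored and $c\le a\min\{L^{-1/2},N^{-1/2}L^{-1/4}\}$.*

*Moreover, the paired stack has $M\le2\exp(2\Lambda^2Nc^2\sqrt L)$ whenever $\Lambda^2c^2\sqrt L\le1$.*

For even $L$, the largest stable multiplier is thus of order $N^{-1/2}L^{-1/4}$ when $\phi_k$ is odd. In that case, and for $\Lambda^2c^2\sqrt L\le1$, the infimum of $\log M$ over couplings is $\Theta(Nc^2\sqrt L)+O(1)$. When $\phi_k$ is ReLU, SiLU or GELU, Loop-μP is optimal. Setting $N=1$ gives the corresponding answer for untied networks, where the optimum for odd $\phi_k$ is $L^{-1/4}$.

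**Desideratum 2 (Variation across depth).** The layers of one loop should read different states, in the sense that $\delta=\Theta(1)$.

Wang et al. measure this variation after multiplying it by $N$. We ask for it without rescaling.

**Theorem 3 (Variation within a loop).**

*(i) Every coupling has $\delta\le(\Lambda M^2/b)\sqrt{L/N}$. Independent layers have $\delta\le\Lambda M^2/(bN)$.*

*(ii) The folded stack with $c=\min\{1/L,(NL)^{-1/2}\}$ has bounded $M$ and $\delta\ge\frac b2\min\{1,\sqrt{L/N}\}$.*

*(iii) For the mirrored stack with $c=a/\sqrt L$ and $N\le\sqrt L$, in every loop $r$ and for $0\le l<l'\le L/2$,*
$$\lim_{n\to\infty}\|x^{r,l'}-x^{r,l}\|_{\rm rms}=\Theta\Big(\sqrt{(l'-l)/L}\Big).$$

For odd $\phi_k$ and even $L$, the first two desiderata are therefore compatible exactly when $N=O(L)$. Part (iii) gives the Brownian increments of Depth-μP in every loop.

**Desideratum 3 (Stable and nontrivial training).** Training should keep states and preactivations bounded, change the output by order one, and become insensitive to $N$.

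**Theorem 4 (Training).** *Take $k=1$, the identity activation and no mean subtraction. Fix $a>0$ and a routine. Use a paired or mirrored stack, with $c\ge a/(NL)$ in the range allowed by Theorem 2. For each $N$ and $L$, the following hold with probability tending to one as $n\to\infty$. The constants do not depend on $N$, $L$ or $c$.*

*(i) On inputs $|\zeta|\le1$ and at steps $t\le T$, the outputs and the RMS norms of all states and preactivations are at most $C$.*

*(ii) If $\xi_0\ell_0'(0)\ne0$, there are $\eta_0,\rho>0$ such that $|f_1(1)-f_0(1)|\ge\rho\eta$ for $\eta\le\eta_0$. The final state then changes by at least $\rho\eta/2$ in RMS norm.*

*(iii) For the paired and mirrored parameterizations of Table 1, there are outputs $\bar f_t$ that do not depend on $N$ and satisfy $|f_t(1)-\bar f_t(1)|\le C\varepsilon$ for $t\le T$. Here $\varepsilon=N^{-1/2}$ for the paired stack and $\varepsilon=1/N+N/\sqrt L$ for the mirrored stack.*

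**Table 1.** Loop-μP and the two new parameterizations.

| | Loop-μP | Paired | Mirrored ($N\le\sqrt L$) |
|---|---|---|---|
| Branch multiplier | $aN^{-1}L^{-1/2}$ | $aN^{-1/2}L^{-1/4}$ | $aL^{-1/2}$ |
| Adam learning-rate factor | $n^{-1}L^{-1/2}$ | $n^{-1}N^{-1/2}L^{-3/4}$ | $n^{-1}N^{-1}L^{-1/2}$ |
| $(\alpha_N,\alpha_L;\gamma_N,\gamma_L)$ | $(1,\frac12;0,\frac12)$ | $(\frac12,\frac14;\frac12,\frac34)$ | $(0,\frac12;1,\frac12)$ |

The admissible range includes $c=a/\sqrt{NL}$, which is Depth-μP applied to the executed depth. So with either stack, treating loops as extra depth is stable and nontrivial. In the order of limits used by Wang et al., where $L\to\infty$ precedes $N\to\infty$, the mirrored stack admits every $\alpha_N\in[0,1]$ at $\alpha_L=1/2$.

### 3.3 Extension to looped Transformers

An attention or MLP branch is negated by flipping the sign of its output projection. Initializing every second layer as such a negated copy of the previous one makes the branches sum to zero. At fixed model size, this condition is enough for training to converge in $N$.

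**Theorem 5 (General blocks).** *Fix the state dimension, $L$, and initial parameters $\theta_l^0$. Let the branches $F_l(x;\theta_l)$ and the readout be smooth. At $\theta_l^0$, assume that $D_xF_l$ is bounded, that $D_\theta F_l$ grows at most linearly in $x$, and that $\sum_lF_l(\cdot\,;\theta_l^0)=0$. With $c=a/\sqrt N$ and the update (1), the outputs at each step of a routine converge as $N\to\infty$, with error $O(N^{-1/2})$.*

Pre-norm Transformers with smooth activations and a positive normalization epsilon meet the regularity assumptions. Each of their branches is a smooth function of a normalized state, which is bounded and has bounded derivative.

## 4 Conclusion

We determined the largest stable residual multiplier of a looped stack over all Gaussian couplings of its layers. For branches ending in a linear projection, it is the square root of the Loop-μP multiplier. For branches ending in ReLU, SiLU or GELU, it is the Loop-μP multiplier itself. Correlation can preserve order-one variation across depth for up to order $L$ loops, and no longer. Appendix A states the limits of these results.

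---

**Guide to the appendix.** Appendix A lists limitations, and Appendix B states the known results we use. Appendix C proves Theorems 1–3, and Appendix D proves Theorems 4 and 5.

## A Limitations

The lower bounds concern couplings as defined in Section 3.1. They do not cover zero initialization, sparse matrices, or correlations between a matrix and a transpose. Some restriction is necessary. A branch that reads one half of the stream and writes the other is undone exactly by its negative, for every $c$, as in reversible networks (Gomez et al., 2017).

The training result that is uniform in $L$ is for linear networks. For nonlinear training we prove convergence only at fixed model size. Under (1), a larger multiplier comes with a proportionally smaller weight update. We report no experiments and do not claim that the new parameterizations reach a lower loss.

## B Notation and Mathematical Tools

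We write $\|\cdot\|$ for the $L^2$ norm of a random variable and for the Euclidean norm of a vector or tensor. We use the discrete Gronwall inequality: $t_j\le A+B\sum_{i<j}t_i$ implies $t_j\le Ae^{Bj}$ for $A,B\ge0$.

**Lemma 1 (Master Theorem without transposes; Yang and Hu, 2021).** *Consider finitely many vectors built from $u$ by multiplication by the $G^j$, linear combinations, Lipschitz coordinatewise maps and mean subtraction. Each vector has an associated random variable, and normalized inner products converge almost surely to expectations of products. The last three operations act on these variables in the natural way.*

*The variable of $u$ is $U\sim\mathcal N(0,1)$. If $y$ has variable $Y$, write $\mathsf G_wY$ for the variable of $\sum_jw_jG^jy$. All the $\mathsf G_wY$ are jointly centered Gaussian and independent of $U$, with*
$$\mathbb E[\mathsf G_wY\cdot\mathsf G_{w'}Y']=\langle w,w'\rangle\,\mathbb E[YY'].\tag{2}$$

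**Lemma 2 (Stein's identity and Gebelein's inequality).** *Let $H,H'$ be jointly centered Gaussian with positive variances, and let $\phi$ be Lipschitz and nonconstant. Then*
$$\mathbb E[\phi(H)H']=\mathbb E[\phi'(H)]\,\mathbb E[HH'],\qquad|\mathrm{Corr}(\phi(H),\phi(H'))|\le|\mathrm{Corr}(H,H')|.$$

**Lemma 3 (Voiculescu et al., 1992; Fuglede and Kadison, 1952).** *On the full Fock space $\bigoplus_{p\ge0}(\mathbb C^L)^{\otimes p}$ with vacuum $\Omega$, let $s(y)$ be the sum of the left creation and annihilation operators of $y\in\mathbb R^L$. Then $\tau(A)=\langle\Omega,A\Omega\rangle$ is a trace on the von Neumann algebra they generate. For $\|y\|=1$, the operator $s(y)$ has spectrum $[-2,2]$ and $\tau(s(y)^2)=1$. The determinant $\Delta(A)=\exp\big(\tfrac12\tau(\log A^*A)\big)$ is multiplicative on invertible elements.*

**Lemma 4 (Norms of polynomials).** *Consider a fixed polynomial in $G^1,\dots,G^d$, without transposes, whose degree-$p$ coefficient tensor is $A_p$. Its operator norm converges in probability to a limit that is at most $\sum_p(p+1)\|A_p\|$.*

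The norm converges to that of the same polynomial in free circular operators (Schultz, 2005). The bound on that norm is the Haagerup-type inequality in Wang et al. (2026, Appendix H).

## C Proofs for the Forward Pass

We work with the variables of Lemma 1 and keep the name $F_l$ for the limiting branch. Thus $F_l(X)=Y_k$, where
$$Y_0=X,\qquad H_i=\mathsf G_{w_{l,i}}Y_{i-1},\qquad Y_i=\phi_i(H_i)-\mathbb E\phi_i(H_i).$$
Number the states consecutively as $X^0=U,X^1,\dots,X^{NL}$, and let $l(j)$ be the layer used at step $j$. Define the unit vectors and Gram matrix
$$w_l=w_{l,k}\otimes\dots\otimes w_{l,1},\qquad\Gamma_{ll'}=\langle w_l,w_{l'}\rangle .$$

### C.1 Lower bounds

We first show that the nonlinear state contains the state of a linear network as an orthogonal component.

**Lemma 5 (Linear part of the state).** *There are numbers $\beta_j\in[b,\Lambda]$ with the following property. Put $y_j=c\beta_jw_{l(j)}$, $S_0^j=1$, and*
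$$S_p^j=\sum_{1\le j_1<\dots<j_p\le j}y_{j_p}\otimes\dots\otimes y_{j_1}.$$
*Then $\sum_p\|S_p^j\|^2\le\|X^j\|^2$ and $\|S_1^j\|\le\|X^j-X^0\|$. Also $\|F_{l(j)}(X^{j-1})\|\ge b$.*

**Proof.** For a string $\omega=(i_1,\dots,i_q)$ of length at most $kNL$, let $Z_\omega=\mathsf G_{e_{i_1}}\cdots\mathsf G_{e_{i_q}}U$, with $Z_\varnothing=U$. By (2), these variables are jointly Gaussian and orthonormal. Let $t_q(Y)\in(\mathbb R^d)^{\otimes q}$ collect the coefficients $\mathbb E[YZ_\omega]$ with $|\omega|=q$. Equation (2) and Stein's identity give
$$t_0(\mathsf G_wY)=0,\qquad t_q(\mathsf G_wY)=w\otimes t_{q-1}(Y),\qquad t_q(Y_i)=\mathbb E[\phi_i'(H_i)]\,t_q(H_i).$$
If $t_0(X)=1$, these rules show inductively that $t_i(H_i)\ne0$. So every $H_i$ has positive variance, and Assumption 1 applies. Composing the rules through a branch gives
$$t_0(F_l(X))=0,\qquad t_{kp}(F_l(X))=\beta\,w_l\otimes t_{k(p-1)}(X),\qquad\beta=\prod_i\mathbb E\phi_i'(H_i)\in[b,\Lambda].$$
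By induction on $j$, we obtain $t_{kp}(X^j)=S_p^j$. All three bounds now follow from Bessel's inequality. ∎

**Lemma 6 (Growth of ordered products).** *Let $y_1,\dots,y_J$ be real vectors spanning at most $L$ dimensions. Define $S_p=S_p^J$ as above, and put $\|S\|^2=\sum_p\|S_p\|^2$. Then*

*(i) $\big\|\sum_jy_j\otimes y_j\big\|\le\|S\|^2$;*

*(ii) $\|S\|\ge\frac{\sqrt3}2\prod_j\big(1+\|y_j\|^2/(4\sqrt L)\big)^{1/8}$.*

**Proof.** (i) We have $\sum_jy_j\otimes y_j=S_1\otimes S_1-S_2-S_2^{\mathsf T}$. Its norm is at most
$$\|S_1\|^2+2\|S_2\|\le1+\|S_1\|^2+\|S_2\|^2\le\|S\|^2 .$$

(ii) We may assume $y_j\in\mathbb R^L$. With $\sigma=L^{-1/4}/4$ and the operators of Lemma 3, set
$$A=(1+\mathrm i\sigma s(y_J))\cdots(1+\mathrm i\sigma s(y_1))=\sum_p(\mathrm i\sigma)^p\sum_{|\omega|=p}(S_p)_\omega\,s(e_{\omega_1})\cdots s(e_{\omega_p}).$$
We bound $\|A\Omega\|$ from both sides.

For the upper bound, split each of the $p$ factors into its creation and annihilation parts. Each of the $2^p$ patterns either kills $\Omega$ or contracts $S_p$ along at most $p/2$ disjoint pairs of indices. One contraction has norm at most $\sqrt L$, by Cauchy–Schwarz. Hence
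$$\|A\Omega\|\le\sum_p(2\sigma L^{1/4})^p\|S_p\|=\sum_p2^{-p}\|S_p\|\le\frac2{\sqrt3}\|S\|.$$

For the lower bound, each factor of $A$ is invertible, since $s(y_j)$ is self-adjoint. Jensen's inequality and multiplicativity give
$$\|A\Omega\|=\tau(A^*A)^{1/2}\ge\Delta(A)=\prod_j\exp\Big(\tfrac12\tau\log\big(1+\sigma^2s(y_j)^2\big)\Big).$$
By concavity, $\log(1+tz)\ge\frac z4\log(1+4t)$ for $z\in[0,4]$ and $t\ge0$. The $j$th factor is therefore at least $(1+4\sigma^2\|y_j\|^2)^{1/8}$. Since $4\sigma^2=1/(4\sqrt L)$, the claim follows. ∎

**Proof of Theorem 1.** (i) Since $\beta_j\ge b$,
$$\sum_jy_jy_j^{\mathsf T}\succeq b^2Nc^2\sum_lw_lw_l^{\mathsf T}.$$
The Frobenius norm is monotone on positive semidefinite matrices, and $\|\sum_lw_lw_l^{\mathsf T}\|_F=\|\Gamma\|_F$. Lemmas 5 and 6(i) thus give
$$b^2Nc^2\|\Gamma\|_F\le M^2.\tag{3}$$
The diagonal of $\Gamma$ gives $\|\Gamma\|_F\ge\sqrt L$, which proves the first bound. The second follows from Lemmas 5 and 6(ii), since $\|y_j\|\ge bc$.

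(ii) Put $b'=\prod_{i<k}b_i$ and $\Lambda'=\prod_{i<k}\Lambda_i$. Let $\mathbf Z=(Z_\omega)_{|\omega|=k}$, a standard Gaussian vector independent of $U$. Let $H^j$ be the last preactivation at step $j$, with variance $q_j$. By the proof of Lemma 5,
$$h_j:=\mathbb E[H^j\mathbf Z]=\beta_j'\,w_{l(j)}\qquad\text{with }\beta_j'\ge b'.$$
In particular, $q_j\in[b'^2,\Lambda'^2M_0^2]$.

Gaussian regression gives $\mathbb E[\mathbf Z\mathbf Z^{\mathsf T}-I\mid H^j]=h_jh_j^{\mathsf T}\big((H^j)^2-q_j\big)/q_j^2$. Summing over the steps,
$$R:=\mathbb E\big[X^{NL}(\mathbf Z\mathbf Z^{\mathsf T}-I)\big]=c\sum_j\gamma(q_j)\,h_jh_j^{\mathsf T},\qquad\gamma(q)=\frac{\mathrm{Cov}\big(\phi_k(\sqrt qZ),Z^2\big)}{q}.$$
The even part of $\phi_k$ is $|z|/2$, $\frac z2\tanh\frac z2$ or $z(\Phi(z)-\frac12)$, where $\Phi$ is the normal distribution function. Each is strictly increasing in $|z|$, so $\gamma$ is positive. It is also continuous, so $\gamma(q_j)\ge\gamma_0$ for some $\gamma_0=\gamma_0(M_0)>0$.

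Let $\Pi$ be the orthogonal projection onto the span of the $w_l$. Since $\mathbf Z^{\mathsf T}\Pi\mathbf Z$ has variance at most $2L$,
$$c\gamma_0b'^2NL\le\operatorname{tr}(\Pi R)=\mathbb E\big[X^{NL}(\mathbf Z^{\mathsf T}\Pi\mathbf Z-\operatorname{tr}\Pi)\big]\le M_0\sqrt{2L}.\qquad∎$$

**Remark 1.** Part (i) does not need the layers to repeat periodically. If the $L$ branches are applied in any order with any real multipliers $c_j$, the same argument gives $b^2\sum_jc_j^2\le M^2\sqrt L$. Loop-dependent signs, step sizes or layer orders therefore cannot beat the exponent.

### C.2 Constructions

By (2), each $F_l$ is $\Lambda$-Lipschitz in $L^2$, and $F_l(0)=0$. Suppose $F_1,\dots,F_m$ are either independent or identical, and put $\nu=1$ or $\nu=m$ respectively. For any index set $I$ and any arguments,
$$\Big\|\sum_{i\in I}\big(F_i(Y_i)-F_i(Y_i')\big)\Big\|^2\le\nu\Lambda^2\sum_{i\in I}\|Y_i-Y_i'\|^2.\tag{4}$$
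For identical branches this is Cauchy–Schwarz. For independent branches, each summand is a centered function of two last preactivations. By (2), these pairs are independent for different $i$, so the summands are orthogonal. This remains true when the arguments were computed by the same branches in earlier loops.

**Lemma 7 (One loop).** *Put $\theta=\nu\Lambda^2c^2m$, and let $Y_0$ be the incoming state.*

*(i) If $Y_j=Y_{j-1}+cF_j(Y_{j-1})$, then for $j\le m$,*
$$\|Y_j\|^2\le2e^{2\theta}\|Y_0\|^2,\qquad\|Y_j-Y_0\|^2\le2\theta e^{2\theta}\|Y_0\|^2.$$

*(ii) If $Y'_m=Y_m$ and $Y'_{j-1}=Y_j'-cF_j(Y_j')$, then for $j\le m$,*
$$\|Y_j'-Y_j\|\le2\Lambda^2c^2\sqrt{\nu m}\,e^{2\theta}\|Y_0\|.$$

*(iii) In the paired stack, the state after $j$ pairs satisfies the bounds of (i) with $\theta$ replaced by $\theta'=\Lambda^4c^4m$.*

**Proof.** (i) Inequality (4) gives
$$\|Y_j-Y_0\|^2\le\frac\theta m\sum_{i<j}\|Y_i\|^2.\tag{5}$$
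Combining this with $\|Y_j\|^2\le2\|Y_0\|^2+2\|Y_j-Y_0\|^2$ and Gronwall's inequality gives the first bound. Substituting it into (5) gives the second.

(ii) The errors $E_j=Y_j'-Y_j$ satisfy
$$E_j=-c\sum_{i>j}\big(F_i(Y_i')-F_i(Y_{i-1})\big),\qquad Y_i'-Y_{i-1}=E_i+cF_i(Y_{i-1}).$$
By (4) and part (i),
$$\|E_j\|^2\le\frac{2\theta}m\sum_{i>j}\|E_i\|^2+4\theta\Lambda^2c^2e^{2\theta}\|Y_0\|^2 .$$
Gronwall's inequality, run downward from $j=m$, gives $\|E_j\|^2\le4\theta\Lambda^2c^2e^{4\theta}\|Y_0\|^2$.

(iii) Pair $j$ adds $c\big[F_j(Y)-F_j(Y+cF_j(Y))\big]$ to its incoming state $Y$. The two arguments differ by at most $c\Lambda\|Y\|$. So (4) gives (5) with $\theta'$ in place of $\theta$. ∎

**Proof of Theorem 2.** In each case, one loop multiplies the norm by at most $1+C(a)/N$, and the states inside a loop are at most $C(a)$ times the incoming norm.

For independent layers, this follows from Lemma 7(i) with $m=L$, where $\sqrt\theta\le\Lambda a/N$. For the mirrored stack, it follows from Lemma 7(i) and (ii), where $\theta\le\Lambda^2a^2$ and $c^2\sqrt m\le a^2/N$.

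For the paired stack, a state in the middle of a pair is at most $1+c\Lambda$ times the preceding one. Lemma 7(iii) therefore gives
$$M\le(1+c\Lambda)\big(1+\Lambda^2c^2\sqrt L\,e^{\theta'}\big)^N,\qquad\theta'=\tfrac12(\Lambda^2c^2\sqrt L)^2 .$$
This proves both assertions about that stack. ∎

**Proof of Theorem 3.** (i) Applying (2) and Gebelein's inequality at each of the $k$ matrices gives
$$\big|\mathbb E[F_l(X)F_{l'}(X')]\big|\le|\Gamma_{ll'}|\,\|F_l(X)\|\,\|F_{l'}(X')\|$$
for any two states $X,X'$. Each branch output has norm at most $\Lambda M$. With (3), this yields
$$\delta^2\le c^2\Lambda^2M^2\sum_{l,l'}|\Gamma_{ll'}|\le c^2\Lambda^2M^2L\|\Gamma\|_F\le\frac{\Lambda^2M^4L}{b^2N}.$$
For independent layers $\Gamma=I$, so $\delta\le c\Lambda M\sqrt L$. Lemma 5 also gives $bNc\sqrt L\le\|S_1^{NL}\|\le M$, and the second bound follows.

(ii) Apply Lemma 7 with $\nu=m$. Here $\theta\le\Lambda^2/4$ and $c^2m\le1/(2N)$, so $M$ is bounded as in Theorem 2. Lemma 5 gives $\delta\ge\|S_1^m\|\ge bcL/2$.

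(iii) The $l'-l$ increments are orthogonal, and each has norm between $cb$ and $c\Lambda M$. Since $N\le\sqrt L$, Theorem 2(iii) bounds $M$. ∎

**Remark 2.** The stability thresholds are unchanged if each branch first normalizes its input to $X/\|X\|$. Every state has norm at least $1$, so normalization agrees with projection onto the unit ball, which is $1$-Lipschitz. The upper bounds thus hold as written, and the lower bounds hold with $b/M$ and $b'/M$ in place of $b$ and $b'$. The exponential growth rate does not carry over.

## D Proofs for Training

### D.1 Linear networks

Let $P=(I+cW_0^L)\cdots(I+cW_0^1)$. Let $\Pi_l^-$ and $\Pi_l^+$ be the products of the factors applied before and after layer $l$ within one loop.

**Lemma 8 (Operator bounds at initialization).** *In the setting of Theorem 4, there is $C_0=C_0(a)\ge1$ such that the following hold with probability tending to one. Every product of consecutive factors of $P$ has operator norm at most $C_0$, and*
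$$\|P-I\|_{\rm op}\le C_0c^2\sqrt L .$$
*For the paired stack, also*
$$\|\Pi_l^\pm-I\|_{\rm op}\le C_0(c+c^2\sqrt L),\qquad\Big\|P-I+c^2\sum_{j\le m}(G^j)^2\Big\|_{\rm op}\le C_0c^4L .$$

**Proof.** We bound coefficient tensors and apply Lemma 4 to finitely many polynomials.

In the paired stack, pair $j$ equals $I-c^2(G^j)^2$. A product of consecutive pairs has a degree-$2p$ tensor of norm at most $(c^2\sqrt m)^p/\sqrt{p!}$. Every consecutive product consists of such a product and at most two further factors $I\pm cG^j$. Since $c\le a$ and $c^2\sqrt m\le a^2$, summing over $p\ge0$, $p\ge1$ or $p\ge2$ gives the stated bounds.

In the mirrored stack, a product of at most $m$ factors with distinct indices has a degree-$p$ tensor of norm at most $(c\sqrt m)^p/\sqrt{p!}$. Here $c\sqrt m\le a$, and every consecutive product consists of at most two such products. It remains to bound $P-I$. Put
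$$R_j^+=(I+cG^j)\cdots(I+cG^1),\qquad R_j^-=(I-cG^1)\cdots(I-cG^j).$$
Telescoping $R_j^-R_j^+$ over $j$ gives
$$P-I=-c^2\sum_{j=1}^mR_{j-1}^-(G^j)^2R_{j-1}^+ .$$
Every word in summand $j$ has largest index $j$, so the coefficient tensors of different summands are orthogonal. The degree-$(p+2)$ tensor of $P-I$ therefore has norm at most
$$c^2\sqrt m\sum_{q=0}^p\frac{(c\sqrt m)^p}{\sqrt{q!\,(p-q)!}}\le c^2\sqrt m\,\frac{(2a)^p}{\sqrt{p!}},$$
which is summable against $p+3$. ∎

From now on we also assume $\|u\|_{\rm rms},\|v\|_{\rm rms}\le2$ and $\|W_0^l\|_{\rm op}\le3$, which hold with probability tending to one. Write
$$W^l=W_0^l+\frac{K^l}{cNL},\qquad|K|=\frac1L\sum_l\|K^l\|_F .$$
Let $P(K)$ be the resulting one-loop matrix, and define
$$g(K)=v^{\mathsf T}P(K)^Nu/n,\qquad J^l(K)=L\,\nabla_{K^l}g(K).$$
For the two parameterizations of Table 1, define the generator
$$\bar B(K)=\begin{cases}-a^2L^{-1/2}\sum_j(G^j)^2+\frac1L\sum_lK^l&\text{(paired)},\\[2pt] \frac1L\sum_l\Pi_l^+K^l\Pi_l^-&\text{(mirrored)}.\end{cases}$$
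Put $\bar g(K)=v^{\mathsf T}e^{\bar B(K)}u/n$ and $\bar J^l=L\nabla_{K^l}\bar g$. Neither depends on $N$.

**Lemma 9 (Uniform regularity).** *On each ball $|K|\le R$, the following hold with constants depending only on $a$ and $R$. The states at input $1$, the output $g$, and $\max_l\|J^l\|_F$ are bounded, and*
$$\max_l\|J^l(K)-J^l(K')\|_F\le C|K-K'|.$$
*For the parameterizations of Table 1, also $|g-\bar g|+\max_l\|J^l-\bar J^l\|_F\le C\varepsilon$.*

**Proof.** We allow complex $K$. The factors of $P(K)$ are $I+cW_0^l+K^l/(NL)$. In any consecutive product of them, the terms containing $p$ of the matrices $K^l$ have total norm at most $C_0^{p+1}(|K|/N)^p/p!$. So these products are bounded, and
$$P(K)=I+\frac{B(K)}N+O(N^{-2}),\qquad B(K)=N(P-I)+\frac1L\sum_l\Pi_l^+K^l\Pi_l^- .$$
By Lemma 8, $B(K)$ is bounded. Hence $P(K)^r$ is bounded for $r\le N$, which bounds the states and $g$.

Since $P(K)=e^{B(K)/N}+O(N^{-2})$, telescoping gives $P(K)^N=e^{B(K)}+O(1/N)$. For the parameterizations of Table 1, Lemma 8 gives $B(K)=\bar B(K)+O(\varepsilon)$. Thus $|g-\bar g|\le C\varepsilon$.

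Both $g$ and $\bar g$ are entire. With respect to $|\cdot|$, the norm of the derivative of $g$ is exactly $\max_l\|J^l\|_F$. Cauchy's estimates on the ball of radius $R+2$ bound the first two derivatives of $g$ by $C$, and the first derivative of $g-\bar g$ by $C\varepsilon$. ∎

**Proof of Theorem 4.** Put $\chi_t=\xi_t\ell_t'(\xi_tg(K_t))$. The update (1) becomes
$$K_0=0,\qquad K_{t+1}^l=K_t^l-\frac\eta nQ_t\big(n\chi_0J^l(K_0),\dots,n\chi_tJ^l(K_t)\big).\tag{6}$$
For both optimizers, $Q_t$ is Lipschitz and vanishes at zero. For Adam this holds because $Q_t$ is a linear form divided by $\epsilon_{\rm opt}$ plus a norm on $\mathbb R^{t+1}$. The entrywise map $A\mapsto n^{-1}Q_t(nA)$ is therefore Lipschitz in Frobenius norm, uniformly in $n$.

*Stability.* Lemma 9 and induction on $t$ bound $\max_l\|K_t^l\|_F$, and hence the states and outputs. Since $cNL\ge a$, the matrices $W_t^l$ have bounded operator norm. This bounds the preactivations and proves (i).

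*Insensitivity to $N$.* Run (6) with $\bar g,\bar J$ in place of $g,J$ to obtain $\bar K_t$, and put $\bar f_t(1)=\bar g(\bar K_t)$. The same induction bounds $\bar K_t$. Lemma 9 and the Lipschitz properties of $Q_t$ and $\ell_t'$ give
$$|K_{t+1}-\bar K_{t+1}|\le C\sum_{s\le t}|K_s-\bar K_s|+C\varepsilon .$$
So $|K_t-\bar K_t|\le C\varepsilon$ for $t\le T$, which proves (iii).

*Nontriviality.* Since $v$ is independent of the initial final state, $g(0)\to0$, and so $\chi_0\to\xi_0\ell_0'(0)\ne0$. Let $y^l=nJ^l(0)$, and let $\operatorname{avg}$ denote the average over the $n^2$ entries. For $\eta\le1$, Lemma 9 gives
$$g(K_1)-g(0)=-\frac\eta L\sum_l\operatorname{avg}\big[y^l_{ij}\,Q_0(\chi_0y^l_{ij})\big]+O(\eta^2).\tag{7}$$
Here $Q_0(z)$ is $z$ or $z/(|z|+\epsilon_{\rm opt})$. In both cases $yQ_0(\chi_0y)$ has the sign of $\chi_0$, and its magnitude is at least a positive constant times $y^2/(1+|y|)$.

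The matrix $J^l(0)$ is an average over loops of terms $A^{\mathsf T}v\,(A'u)^{\mathsf T}/n$, where $A$ and $A'$ are products of initial residual maps. Both have constant term $I$, so Lemma 1 gives $v^{\mathsf T}Av/n\to1$ and $u^{\mathsf T}A'u/n\to1$. Hence
$$\operatorname{avg}[y_{ij}^lv_iu_j]=v^{\mathsf T}J^l(0)u/n\to1 .$$
Two applications of Cauchy–Schwarz give
$$\operatorname{avg}[y^l_{ij}v_iu_j]^2\le\operatorname{avg}\Big[\frac{(y_{ij}^l)^2}{1+|y_{ij}^l|}\Big]\,\big(1+\|J^l(0)\|_F\big)\,\operatorname{avg}[v_i^4u_j^4]^{1/2}.$$
The middle factor is bounded and the last tends to $3$. So the first factor is bounded below, uniformly in $l$, $N$ and $L$. By (7), $|g(K_1)-g(0)|\ge\rho\eta$ for all sufficiently small $\eta$. The bound on the final state follows from $\|v\|_{\rm rms}\le2$. ∎

### D.2 General blocks

**Proof of Theorem 5.** Write
$$\theta_l=\theta_l^0+\frac{K_l}{cNL}=\theta_l^0+\frac{cK_l}{a^2L}.$$
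The map computed by one loop is then a smooth function of $(x,K,c)$. Its Taylor expansion in $c$ has no linear term, because the branches sum to zero. It therefore equals
$$x+\frac1N\Psi(x,K)+N^{-3/2}\mathcal R(x,K,c),$$
where $\mathcal R$ is smooth and
$$\Psi(x,K)=a^2\sum_{i<l}D_xF_l(x)F_i(x)+\frac1L\sum_lD_\theta F_l(x)[K_l].$$
All branches here are evaluated at their initial parameters.

The field $\Psi$ is smooth and grows at most linearly in $x$. For bounded inputs and bounded $K$, the solutions of $x'=\Psi(x,K)$ thus exist on $[0,1]$ and stay in a compact set. Near that set, the $N$ loops form a one-step scheme with step $1/N$ and local error $O(N^{-3/2})$. Differentiating in $K$ gives a scheme with the same local error for the variational equation. By Gronwall's inequality, the final state and its $K$-derivative converge at rate $O(N^{-1/2})$, uniformly on bounded sets.

In the variables $K$, the update (1) applies an $N$-independent Lipschitz map to the history of the gradients $L\nabla_{K_l}\ell_t$. The limiting gradients are locally Lipschitz in $K$. Induction over the $T$ steps, as in Theorem 4(iii), gives the same rate for the parameters and the outputs. ∎
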